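# How Many Retain–Check–Remove Steps Does It Take to Relax the Irrepresentable Condition?

Claude

*Autonomous unpublished manuscript*

**Abstract** Regularization after marginal learning selects variables through three Lasso fits, each of which retains some predictors, checks others and removes the rest. We ask how far further fits of this kind can relax the irrepresentable condition, when a procedure sees the response, the marginal correlations and the selected sets, but not the fitted coefficients. We study Gaussian designs with bounded condition number, at most $s$ signals, and irrepresentable constant at most $\theta$ over small supersets of the true model. The sparsity may grow like a small power of the sample size, and only a limited number of variables may be retained without a check. Penalties lie between a large multiple of $s$ times the noise level and a small multiple of $s^{-1/2}$ times the weakest signal. In this regime, for $1+s^{-1/4}\le\theta\lesssim\sqrt s$, the number of steps that is necessary and sufficient for consistent selection has order $\theta\log s/\log(2\theta)$. The lower bound allows adaptive, randomized procedures. Thus no bounded number of steps raises the worst-case constant from $1$ to $1+\epsilon$, and dispensing with the condition takes order $\sqrt s$ steps.

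**Keywords** Irrepresentable condition • Lasso • Lower bound • Marginal learning • Retention • Sign consistency

## 1 Introduction

The Lasso [11] recovers the true model of a sparse regression essentially only when the irrepresentable condition holds [13, 16]. In its usual sufficient form, the condition asks that the coefficients obtained by regressing any noise on the signals have $l_1$ norm below one. With $s$ signals, this norm can be of order $\sqrt s$ even when the covariance matrix is well conditioned.

One line of work weakens the condition by changing which variables are penalized. Sure independence screening (SIS) [4] discards marginally weak predictors. Regularization after retention (RAR) [14] exempts marginally strong ones from the penalty. Feng and Yu [5] combined the two ideas in regularization after marginal learning (RAM), which sorts the predictors into three sets and penalizes each set in turn. The guarantees stated for RAR and RAM still require certain irrepresentable-type norms to be below one. The randomized Lasso of Meinshausen and Bühlmann [8] avoids such a requirement by aggregating the selected sets of many fits.

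All these methods use a fit only through the set it selects. A second line of work uses the sizes of the fitted coefficients, by thresholding or reweighting, and can succeed without the irrepresentable condition [6, 9, 12, 15]. Our lower bounds concern the first line only.

We determine how much the RAM framework can gain from additional steps. Let $\theta$ bound the irrepresentable constant defined in (1) below. For well-conditioned Gaussian designs, under the scaling and penalty range (3)–(4), the optimal number of steps has order

$$\frac{\theta\log s}{\log(2\theta)},\qquad 1+s^{-1/4}\le\theta\lesssim\sqrt s .$$

The main contribution is the lower bound. It allows each step, and the final answer, to depend in any way on the response, the marginal correlations and the earlier selected sets. In a polynomial subregime of the scaling in [5], the hard models satisfy all eight conditions of that paper except possibly the two of irrepresentable type. The matching upper bound comes from a simple blockwise algorithm. We are not aware of an earlier lower bound on the number of steps for this class of procedures.

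Section 2 defines the model and the procedures, and Sect. 3 presents the algorithm. The bounds are stated in Sect. 4 and their limits are discussed in Sect. 5. The appendix contains the proofs.

## 2 Model Setup and Procedures Based on Selected Sets

### 2.1 Model Setup and Notations

We observe $Y=X\beta+\varepsilon$. The rows of the $n\times p$ matrix $X$ are i.i.d. $N(0,\Sigma)$, and $\varepsilon\sim N(0,I_n)$ is independent of $X$. Predictors in $S=\{j:\beta_j\ne0\}$ are signals and the others are noises. We write $X^j$ for the $j$th predictor or its column, and $\hat\Sigma=X^TX/n$. For a matrix $M$, $M_S$ denotes the columns in $S$, and $\|M\|_\infty$ is the largest $l_1$ norm of a row.

Throughout, $K>1$ is fixed, $s=s_n\to\infty$ is an upper bound on $|S|$, and $p\ge s$. Constants $c,C,C_0,C_1,\dots$ depend only on $K$. Put $m=\lceil37K^2s\rceil$ and define the irrepresentable constant

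$$\theta(\Sigma,S)=\max_{S\subset Q,\ |Q|\le m}\big\|\{\Sigma_{Q^cQ}\Sigma_{QQ}^{-1}\}_S\big\|_\infty. \tag{1}$$

The term $Q=S$ is the classical constant. Maximizing over supersets follows Condition 8 of [5], except that we do not single out marginally strong signals or noises. In our hard models, every $Q$ gives at most the classical constant.

### 2.2 Retain–Check–Remove Procedures

A *step* partitions the predictors into a retained set $\mathcal H$, a checked set $\mathcal C$ and a removed set $\mathcal D$. For a penalty $\lambda>0$, it computes

$$\hat\beta\in\mathop{\arg\min}_{\beta_{\mathcal D}=0}\Big\{(2n)^{-1}\|Y-X\beta\|_2^2+\lambda\sum_{j\in\mathcal C}|\beta_j|\Big\} \tag{2}$$

and returns the *selected set* $\{j\in\mathcal C:\hat\beta_j\neq0\}$.

A *$k$-step retain–check–remove (RCR) procedure* starts from the *marginal information*, which consists of $Y$ and the $p$ sample correlations between $Y$ and the predictors. It performs $k$ steps and outputs a set $\hat S$. Each partition, each penalty and the output may be any measurable function of the marginal information, the earlier selected sets and independent randomness. We require that $\mathcal H$ contain at most $h=h_n$ variables that no earlier step has selected.

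In the notation of [5], RAM is the following three-step procedure, with output $\hat{\mathcal R}_1\cup\hat{\mathcal U}_1\cup\hat{\mathcal N}_1$.

| Step | Retained | Checked | Selected |
|---|---|---|---|
| 1 | $\hat{\mathcal R}$ | $\hat{\mathcal U}$ | $\hat{\mathcal U}_1$ |
| 2 | $\hat{\mathcal R}\cup\hat{\mathcal U}_1$ | $\hat{\mathcal N}$ | $\hat{\mathcal N}_1$ |
| 3 | $\hat{\mathcal U}_1\cup\hat{\mathcal N}_1$ | $\hat{\mathcal R}$ | $\hat{\mathcal R}_1$ |

The cap on $|\hat{\mathcal R}|$ suggested in [5] corresponds to $h=\lceil\sqrt n\,\rceil$. The Lasso, SIS-Lasso, RAR, RAR+ and RAM-2 have the same form. Thresholds may be deterministic, as in the theory of [5, 14], or functions of the marginal information. Thresholds computed from permuted data are not part of our definition.

## 3 Blockwise Rechecking

### 3.1 Algorithm

The algorithm takes $K$, $s$, a penalty $\lambda_n$ and a number $\theta\ge1$. Set

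$$L=\lceil800K^6\theta\rceil,\qquad J=\lceil2\log m/\log(2\theta)\rceil .$$

**Stage 0 (Initial Fit)** *Check all variables, and let $T$ be the selected set.*

**Stage 1 (Recheck in Blocks)** *Repeat the following pass $J$ times. Assign the members of $T$ independently and uniformly to $L$ blocks. For each block, run the step that checks the block, retains the rest of $T$ and removes $T^c$. Then replace $T$ by the union of the $L$ selected sets.*

**Stage 2 (Refit)** *Output $\hat S=T$ and the least squares estimator $\tilde\beta$ on $T$.*

The set $\hat S$ is produced by an RCR procedure with $1+JL$ steps and $h=0$.

### 3.2 Connections to RAM and the Randomized Lasso

As in RAR and RAM, retaining a signal prevents its shrinkage from leaking into correlated noises. As in the randomized Lasso [8], the penalties are assigned at random. Checking a fraction $1/L$ of the candidates reduces the average leakage by a factor $L$.

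Unlike RAM, the algorithm rechecks every candidate after all signals have entered. The next example shows why this matters.

*Example 1* Let $X^1,X^2$ be standard normal with correlation $-1/2$ and coefficients $2,1$. Let $X^3=(X^1+X^2+\sqrt8\,W)/3$ be a noise, where $W$ is an independent standard normal variable. The remaining predictors are independent standard normal, and $s-2$ of them have coefficient $b_n$, with $sb_n^2=O(1)$. Assume $\log p=o(n)$.

The marginal coefficients, normalized by $1/n$, converge uniformly to $3/2,0,1/2,0,\dots,0$. With thresholds $1$ and $1/4$, RAM therefore has $\hat{\mathcal R}=\{1\}$ and $\hat{\mathcal U}=\{3\}$ with probability tending to one. Since $\mathrm{cov}(X^3,Y\mid X^1)=1/4$, its first step selects $X^3$ whenever the penalty tends to zero. This noise is never checked again. For deterministic penalties its final coefficient is almost surely nonzero, because, for any fixed partition retaining it, adding $tX^3$ to $Y$ adds $t$ to that coefficient.

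The irrepresentable constant here is $2/3$, and $b_n$ can be chosen so that Conditions 4–8 of [5] hold. Hence Theorem 2 of [5] needs a further assumption. We do not use that theorem.

## 4 Asymptotic Analysis

Let $\mathcal P_n$ be the class of pairs $(\Sigma,\beta)$ satisfying the following conditions, where $b=b_n$ and $\theta=\theta_n$.

**Condition 1** *All eigenvalues of $\Sigma$ lie in $[1/K,K]$.*

**Condition 2** *$|S|\le s$ and $\min_{j\in S}|\beta_j|\ge b$.*

**Condition 3** *$\theta(\Sigma,S)\le\theta$.*

Under Condition 1, the vector $\alpha=\Sigma_{QQ}^{-1}\Sigma_{Qj}$ satisfies $\alpha^T\Sigma_{QQ}\alpha\le\Sigma_{jj}$, so $\|\alpha\|_2\le K$. Condition 3 is therefore vacuous when $\theta=K\sqrt s$. Below, $C_0$ is a sufficiently large constant.

### 4.1 Sign Consistency for Blockwise Rechecking

**Theorem 1** *Suppose $1\le\theta\le K\sqrt s$, $s^2\log p/n\to0$, $\lambda_n\ge C_0\sqrt{s\log p/n}$ and $b\ge C_0\sqrt s\,\lambda_n$. Then blockwise rechecking uses at most $C\theta\log s/\log(2\theta)$ steps, and*

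$$\inf_{\mathcal P_n}\mathrm{pr}\{\mathrm{sign}(\tilde\beta)=\mathrm{sign}(\beta)\}\to1 .$$

The sample size requirement follows from the scaling $\log p=O(n^{a_1})$, $s=O(n^{a_2})$, $a_1+2a_2<1$ used in [5]. The relation between $b$ and $\lambda_n$ is that of Condition 5 there.

### 4.2 Lower Bound for All RCR Procedures

Define the noise level $\nu_n=\sqrt{\log p/n}+h\log p/n$, and assume

$$\lambda_n\ge C_0s\nu_n,\qquad b\ge C_0\sqrt s\,\lambda_n,\qquad s^2b^2/\lambda_n\to0. \tag{3}$$

A penalty $\lambda$ is *admissible* if

$$\lambda_n\le\lambda\le\bar\lambda:=b/(C_0\sqrt s). \tag{4}$$

**Theorem 2** *Assume (3) and $1+s^{-1/4}\le\theta\le K\sqrt s$. There is a constant $c>0$ such that every sequence of RCR procedures with admissible penalties and*

$$k\le c\,\frac{\theta\log s}{\log(2\theta)}$$

*steps satisfies*

$$\limsup_{n\to\infty}\ \inf_{\mathcal P_n}\mathrm{pr}(\hat S=S)\le1-c .$$

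*If $\theta=o(\sqrt s)$, the infimum tends to zero. Both statements remain true when the infimum is restricted to models in which*

- *$\mathrm{var}(Y_1)=2$;*
- *$|\mathrm{cov}(X_1^j,Y_1)|\ge|\beta_j|$ for every signal $j$;*
- *all but at most $s^{3/4}$ noises are independent of the response and the other predictors.*

**Corollary 1** *Assume (3), and consider RCR procedures with admissible penalties. If $\theta\le1-\gamma$ for a fixed $\gamma>0$, one step gives consistent selection uniformly over $\mathcal P_n$. If $1+s^{-1/4}\le\theta\le K\sqrt s$, the necessary and sufficient number of steps has order $\theta\log s/\log(2\theta)$.*

The cost thus jumps from one step to order $\log s$ as $\theta$ crosses one. It has order $\theta$ once $\theta$ is a positive power of $s$, and order $\sqrt s$ when Condition 3 is dropped.

To compare with [5], take $\log p\asymp n^{a_1}$, $s\asymp n^{a_2}$, $h=\lceil\sqrt n\,\rceil$, $\lambda_n=n^{-\delta}$ and $b=AC_0\sqrt s\,n^{-\delta}$, where $A\ge1$ is fixed. Then (3) holds if

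$$3a_2<\delta<1/2-a_1-a_2 ,$$

and all penalties in $[n^{-\delta},An^{-\delta}]$ are admissible. The hard models then satisfy Conditions 1–6 of [5]. In particular, the bounds below one in Conditions 7 and 8 there cannot simply be dropped, whatever bounded number of steps is added.

The proof hides noises among signals that have the same marginal covariance with the response. Each hidden noise depends weakly on many signals and strongly on a few. The weak dependence forces a useful step to check only a fraction of order $1/\theta$ of the nearby candidates. The strong dependence forces some useful step to separate the noise from at least one of those few signals. Separating enough tuples with such small sets takes order $\theta\log s/\log(2\theta)$ steps. This count is an analogue of Katona's bound for separating systems [7].

### 4.3 Lower Bound for Weighted Penalties

A *weighted* RCR procedure may replace the penalty in (2) by $\sum_{j\in\mathcal C}\lambda_j|\beta_j|$, with every $\lambda_j$ admissible.

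**Theorem 3** *Under the assumptions of Theorem 2, there is a constant $c>0$ such that every sequence of weighted RCR procedures with $k\le c(\theta-1)$ steps satisfies*

$$\limsup_{n\to\infty}\ \inf_{\mathcal P_n}\mathrm{pr}(\hat S=S)\le15/16 .$$

Admissible weights therefore do not change the optimal order when $\theta$ is at least a fixed positive power of $s$.

## 5 Discussion

The lower bounds measure the cost of discarding fitted coefficients. By (8) below, one Lasso fit thresholded at $b/2$ already selects consistently over $\mathcal P_n$. Passing on only the selected sets can raise the number of fits from one to order $\sqrt s$. These are worst-case statements, and marginal learning can still help in particular models.

In the proof of Theorem 2, the selected sets do not depend on which admissible penalty is used. The theorem therefore also covers penalties chosen from (4) by an information criterion, provided the chosen values are not passed to the procedure.

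We have not optimized the constants or the exponents in (3). Penalties outside (4) are not covered. Large ones could reveal the sizes of coefficients through the penalty values at which variables leave the model. We also do not determine the optimal order for weighted procedures when $\theta=s^{o(1)}$.

## Appendix

All inequalities are asserted for sufficiently large $n$. The singular values of an $n\times\ell$ standard Gaussian matrix, $\ell\le n$, lie within $\sqrt\ell+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [2]. Taking $x=2\sqrt{\ell\log p}$ and a union bound gives, when $\ell\log p\le n$,

$$\max_{|T|\le\ell}\|(\hat\Sigma-\Sigma)_{TT}\|_2\le C\sqrt{\ell\log p/n} \tag{5}$$

with probability at least $1-2p^{-\ell}$.

For a fit with residual $r$, put $c_j=(X^j)^Tr/n$. The optimality conditions say that $c_j=0$ on $\mathcal H$ and $|c_j|\le\lambda_j$ on $\mathcal C$, with $c_j=\lambda_j\,\mathrm{sign}(\hat\beta_j)$ when $j$ is selected.

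### Proof of Theorem 1

**Step I: A good event.** Write $\lambda=\lambda_n$. With probability tending to one uniformly over $\mathcal P_n$, (5) holds for $\ell=2$ and $\ell=m$, and $\|X^T\varepsilon/n\|_\infty\le C\sqrt{\log p/n}\le\lambda/2$. Fix such data. The eigenvalues of $\hat\Sigma_{TT}$ lie in $[1/(2K),2K]$ whenever $|T|\le m$.

For $Q\supset S$ with $|Q|<m$ and $j\notin Q$, let

$$\alpha_j=\Sigma_{QQ}^{-1}\Sigma_{Qj},\qquad \hat\alpha_j=\hat\Sigma_{QQ}^{-1}\hat\Sigma_{Qj},\qquad \xi_j=X^j-X_Q\hat\alpha_j.$$

Since $\hat\Sigma_{QQ}(\hat\alpha_j-\alpha_j)=(\hat\Sigma-\Sigma)_{Qj}-(\hat\Sigma-\Sigma)_{QQ}\alpha_j$, we have $\|\hat\alpha_j-\alpha_j\|_2\le C\sqrt{s\log p/n}$. Hence

$$\|(\hat\alpha_j)_S\|_1\le\theta+o(1),\qquad\|\hat\alpha_j\|_2\le2K, \tag{6}$$

$$|\xi_j^T\varepsilon|/n\le(1+2K\sqrt m)\|X^T\varepsilon/n\|_\infty\le C\sqrt{s\log p/n}\le\lambda/4. \tag{7}$$

**Step II: No signal is lost.** The analysis of the initial fit is standard; see [1]. With $\Delta=\hat\beta-\beta$, optimality gives

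$$\Delta^T\hat\Sigma\Delta\le\tfrac32\lambda\|\Delta_S\|_1-\tfrac12\lambda\|\Delta_{S^c}\|_1 .$$

So $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$, and (5) with $\ell=2$ yields $\Delta^T\hat\Sigma\Delta\ge\|\Delta\|_2^2/(2K)$. Therefore

$$\|\Delta\|_2\le3K\sqrt s\,\lambda<b/2,\qquad\Delta^T\hat\Sigma\Delta\le\tfrac92Ks\lambda^2. \tag{8}$$

Every selected $j$ has $|(\hat\Sigma\Delta)_j|\ge\lambda/2$. If there were $m$ such indices, then $m\lambda^2/4\le2K\Delta^T\hat\Sigma\Delta\le9K^2s\lambda^2$, which contradicts the choice of $m$. Thus Stage 0 gives $T\supset S$ with $|T|<m$.

Any later fit on such a set $T$ satisfies $\|\hat\Sigma_{TT}\Delta_T\|_\infty\le3\lambda/2$, and so

$$\|\Delta\|_2\le3K\sqrt m\,\lambda<b. \tag{9}$$

By induction, every pass keeps all signals, and the final refit gives them the correct signs.

**Step III: Each pass removes most noises.** Consider a block $\mathcal C\subset T$. Put $F=\mathcal C\setminus S$, $Q=T\setminus F$ and $u=\hat\beta_F$. The matrix $G=(\xi_j^T\xi_l/n)_{j,l\in F}$ is a Schur complement in $\hat\Sigma_{TT}$, so its eigenvalues lie in $[1/(2K),2K]$. For $j\in F$,

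$$c_j=\hat\alpha_j^Tc_Q+\xi_j^T\varepsilon/n-(Gu)_j .$$

The vector $c_Q$ vanishes outside $S\cap\mathcal C$. Define $A_j=\sum_{i\in S\cap\mathcal C}|\hat\alpha_{ji}|$ and $B_j=(A_j-1/4)_+$. By (7), $c_F=f-Gu$ with $|f_j|\le\lambda(1/2+B_j)$.

As $u^Tc_F=\lambda\|u\|_1$, we obtain $u^TGu\le\lambda\|u\|_2\|B\|_2$, and hence $\|Gu\|_2\le4K^2\lambda\|B\|_2$. A selected $j\in F$ satisfies $1/2\le B_j+|(Gu)_j|/\lambda$. The number of selected noises is therefore at most $100K^4\|B\|_2^2$.

Given $T$ and $F$, the vectors $\hat\alpha_j$ are fixed, and the signals belong to $\mathcal C$ independently with probability $1/L$. By (6),

$$EA_j\le2\theta/L\le1/4,\qquad EB_j^2\le\mathrm{var}(A_j)\le4K^2/L.$$

The block thus keeps at most $400K^6|F|/L\le|F|/(2\theta)$ noises on average. Summing over blocks and iterating, the expected number of noises after $J$ passes is at most $m(2\theta)^{-J}\le1/m\to0$. The bound on the number of steps follows from $\log(2\theta)\le C\log s$. □

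### Construction of the Hard Models

Noises built from a combination of signals are the standard counterexamples for the Lasso [6, 8, 16]. Using a correlated predictor to cancel marginal covariances goes back at least to the examples in [4]. We combine these devices with two scales of dependence.

Note first that (3) implies $s^{5/2}b\to0$ and $s^4\nu_n\to0$. Set

$$\rho=\min\Big\{\frac18,\frac{1-1/K}{4}\Big\},\qquad d=\lceil\rho^{-2}\rceil,\qquad \eta=\tfrac12\min\{\theta-1,\rho\sqrt s\},$$

$$g=\Big\lceil\max\Big\{s^{1/4},\frac{\eta^2}{\rho^2}\Big\}\Big\rceil,\qquad z=\Big\lfloor\frac{s-1}{g}\Big\rfloor,\qquad M=\Big\lceil\frac{2g}{d\eta}\Big\rceil,\qquad a=\frac1{dM-1/2}.$$

Then $1\le z\le s^{3/4}$, and

$$\frac{\eta}{3g}\le a\le\frac\eta g,\qquad dM\le\frac{3g}\eta,\qquad a\ge\frac{\rho}{3\sqrt s},\qquad 1+\eta\le2sa,\qquad a(1+\eta)\le2\rho^2. \tag{10}$$

Indeed, $g/\eta\ge s^{1/8}/\rho\to\infty$ gives the first two statements and $a\to0$. The bounds $s^{-1/4}/2\le\eta\le\rho\sqrt s/2$ give $\eta/g\ge\rho/\sqrt s$, and hence the third and fourth. The last follows from $\eta^2\le\rho^2g$.

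The predictors consist of one variable $X^0$, $z$ groups of $g$ variables, and $p-1-zg$ *pure noises*. Each group is *null* or *planted*. A planted group has one *hub* $j$, and its other members are the hub's *parents*. There are $d$ *heavy* parents with $\alpha_i=Ma$. The rest are *light*, with $\alpha_i=a$. A *configuration* specifies the planted groups, their hubs and their heavy parents.

By (10), in each planted group,

$$dMa=1+a/2,\qquad 1<\|\alpha\|_1\le1+\eta,\qquad\|\alpha\|_2\le2\rho,\qquad\|\alpha\|_\infty\le2\rho^2. \tag{11}$$

Each $\alpha_i$ is an integer multiple of $a$, whereas $1/a$ is a half-integer. Hence

$$\Big|\sum_{i\in I}\alpha_i-1\Big|\ge a/2\quad\text{for every set $I$ of parents of a hub}. \tag{12}$$

Let $Z$, $\varepsilon$, the pure noises and variables $W^i$, one for each group member, be independent standard normal. For a hub put $U^j=\sum_i\alpha_iW^i+\tau W^j$, where $\tau^2=1-\|\alpha\|_2^2\ge15/16$. For other members put $U^i=W^i$. Write $U=AW$ and $\Gamma=AA^T$. The matrix $\Gamma$ is block diagonal. Its null blocks are identities, and its planted blocks have eigenvalues $1$ and $1\pm\|\alpha\|_2$.

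In a planted group, let $w_i$ equal $0$ at the hub, $2b$ at light parents and $2b(1+\eta)$ at heavy parents. In a null group, let the $w_i$ be equal and positive, with the same sum of squares. Then $\|w\|_2$ does not depend on the configuration, $\|w\|_2\le C\sqrt s\,b$, and $3b/2\le w_i\le2b(1+\eta)$ off the hubs. With $\mu=\sqrt s\,b$, define

$$X^0=Z-w^TW,\qquad X^i=U^i+\mu Z,\qquad Y=Z+\varepsilon. \tag{13}$$

We check that these models have the required properties.

- Since $w^TU=w^TW$, the regression coefficients are $\beta_0=(1+\mu\|w\|_1)^{-1}=1+o(1)$ and $\beta_i=\beta_0w_i$. The signals are $X^0$ and all group members other than hubs. Condition 2 holds.
- We have $\|\Sigma-\mathrm{diag}(1,\Gamma,I)\|_2\le C(\|w\|_2+\mu\sqrt s)\to0$. Condition 1 holds by the choice of $\rho$.
- A hub equals $\sum_i\alpha_iX^i-\mu(\|\alpha\|_1-1)Z+\tau W^j$. Here $Z=\sum_{i\in S}\beta_iX^i$, and $W^j$ is independent of all other predictors. So $\theta(\Sigma,S)\le1+\eta+\mu\eta\|\beta\|_1\le1+2\eta\le\theta$.
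- The response has variance $2$. Its covariance is $1\ge\beta_0$ with $X^0$ and $\mu\ge\beta_i$ with every group member. There are at most $s^{3/4}$ hubs.

The next two lemmas describe what a procedure can learn. All $o(1)$ terms are uniform over configurations and steps.

**Lemma 1** *On an event of probability $1-o(1)$, the following hold simultaneously for all weighted steps with admissible penalties that retain at most $h$ pure noises.*

*(i) The fit is unique. It selects every checked signal and no pure noise.*

*(ii) A checked hub is selected if $X^0$ or one of the hub's parents is removed.*

*(iii) Otherwise, put $\Lambda=\sum\alpha_i\lambda_i$, summed over the checked parents of the checked hub $j$. The hub is selected if $\Lambda>\lambda_j+a\lambda_n/4$, and is not selected if $\Lambda<\lambda_j-a\lambda_n/4$.*

*Proof* **Step I: Reduction to the groups.** The columns $Z,\varepsilon,W^i$ and the pure noises form an $n\times(p+1)$ standard Gaussian matrix. Work on the event that (5) holds for this matrix with $\ell=2$ and, if $h\ge1$, with $\ell=h$.

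Let $\Pi$ project onto the orthogonal complement of the retained pure noises. Their normalized Gram matrix has smallest eigenvalue at least $1/2$. Any two other columns $\zeta,\zeta'$ of the Gaussian matrix therefore satisfy

$$|\zeta^T\Pi\zeta'/n-1\{\zeta=\zeta'\}|\le C\sqrt{\log p/n}+Ch\log p/n\le C_1\nu_n, \tag{14}$$

where $C_1$ does not depend on $C_0$.

First solve the problem with the coefficients of the checked pure noises fixed at zero. By (14) and $s\nu_n\to0$, this restricted problem is strictly convex. Let $x$ and $u$ be the fitted coefficients of $X^0$ and the group members. The residual is

$$r=\Pi\Big(\phi_ZZ+\varepsilon+\sum_i\phi_iW^i\Big),\qquad\phi_Z=1-x-\mu\sum_iu_i,\qquad(\phi_i)=xw-A^Tu .$$

Comparison with $(x,u)=0$ gives $\|r\|_2\le\|\Pi Y\|_2$. By (14), the vector $\phi=(\phi_Z,1,(\phi_i))$ then has $\|\phi\|_2\le2$ and $\|\phi\|_1\le3\sqrt s$.

Write $\langle\zeta\rangle=\zeta^Tr/n$, and set $\phi_\zeta=0$ for pure noises. By (3), (10) and (14), for large $C_0$,

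$$\langle\zeta\rangle=\phi_\zeta+e_\zeta,\qquad|e_\zeta|\le3C_1\sqrt s\,\nu_n\le\bar e:=a\lambda_n/10. \tag{15}$$

Checked pure noises thus satisfy their optimality conditions strictly. The restricted solution is therefore the unique solution of the full problem.

**Step II: The variable $X^0$.** Put $\omega=\mu\langle Z\rangle$. The bound on $\phi$ gives $\|u\|_2\le C(1+|x|)$, so $\mu|\sum_iu_i|=o(1+|x|)$.

If $X^0$ is removed, then $x=0$ and $\omega=\mu\{1+o(1)\}$.

If $X^0$ is not removed, then $|c_0|\le\bar\lambda$, and

$$|\langle Z\rangle|=\Big|c_0+\sum_iw_i\langle W^i\rangle\Big|\le\bar\lambda+3\|w\|_2\le C\sqrt s\,b .$$

Hence $\phi_Z=o(1)$ and $x=1+o(1)$, so $X^0$ is selected if checked. Also $|\omega|\le Csb^2=o(\lambda_n/s)$, and (10) gives $\eta|\omega|\le\bar e$.

**Step III: The other signals.** For a group member $i$ that is not a hub, let $y_i=xw_i+\omega+e_i$, where $e_i=e_{W^i}$. Then $y_i=\mu\{1+o(1)\}$ if $X^0$ is removed, and $y_i=w_i\{1+o(1)\}$ otherwise. In a null group $c_i=y_i-u_i$ and $y_i>\bar\lambda$, so every checked member is selected.

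In a planted group with hub $j$, (15) gives

$$c_i=y_i-\alpha_iu_j-u_i,\qquad c_j=\sum_i\alpha_ic_i-(\|\alpha\|_1-1)\omega-\tau^2u_j+\tau e_j. \tag{16}$$

We claim that $y_i-\alpha_iu_j\ge b$ for every parent. This is clear if $u_j\le0$.

Suppose $u_j>0$, so that $c_j\ge0$. Each $c_i$ lies between $0$ and $y_i-\alpha_iu_j$, whether $i$ is retained, checked or removed. So $c_i\le y_i$. Since $(2+\eta)\bar e\le\lambda_n$, (16) yields

$$\tau^2u_j\le x\sum_i\alpha_iw_i+\omega+\lambda_n .$$

If $X^0$ is removed, then $u_j\le2\mu$ and $\alpha_iu_j\le4\rho^2\mu\le\mu/10$. Otherwise, $\sum_i\alpha_iw_i\le5b(1+\eta)$ gives $u_j\le6b(1+\eta)$. Using (10) for light parents and (11) for heavy ones, we get $\alpha_iu_j\le6\rho^2w_i\le w_i/10$. The claim follows in both cases.

As $b>\bar\lambda$, a checked parent is selected and has $c_i=\lambda_i$. A retained parent has $c_i=0$, and a removed parent has $c_i\ge b$. This completes (i).

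**Step IV: A checked hub.** Suppose first that $X^0$ is not removed. The hub is selected exactly when $|f|>\lambda_j$, where $f=c_j+\tau^2u_j$. By (16),

$$\Big|f-\sum_i\alpha_ic_i\Big|\le2\bar e=a\lambda_n/5 .$$

This proves (iii). If a parent is removed, then $f\ge ab-2\bar e>\bar\lambda$, because $ab\ge\rho C_0\bar\lambda/3$. So the hub is selected.

Now suppose that $X^0$ is removed and $u_j=0$. Removed parents then have $c_i=\omega+e_i$. With sums taken over parents,

$$c_j=\omega\Big(1-\sum_{i\notin\mathcal D}\alpha_i\Big)+\sum_{i\in\mathcal C}\alpha_i\lambda_i+\sum_{i\in\mathcal D}\alpha_ie_i+\tau e_j .$$

By (12), $|c_j|\ge a\omega/2-(2+\eta)\bar\lambda$. But $a\mu=C_0sa\bar\lambda\ge C_0(1+\eta)\bar\lambda/2$. For large $C_0$ this gives $|c_j|>\bar\lambda$, contradicting optimality. This proves (ii). □

**Lemma 2** *The marginal information is a function of a pair $(\Xi,t)$, where $t\in\mathbb R^{zg}$ and the function does not depend on the configuration. The law of $(\Xi,t)$ is within $o(1)$ in total variation of a law under which $t\sim N(0,\Gamma)$, $\Xi$ is independent of $t$, and the distribution of $\Xi$ does not depend on the configuration.*

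*Proof* The variable $Z'=(Z-\varepsilon)/2$ is independent of $Y$. For $X^0$ and the group members, write $X^l=\varrho_lY+V^l$, where

$$\varrho_0=1/2,\quad V^0=Z'-w^TW,\qquad\varrho_i=\mu/2,\quad V^i=U^i+\mu Z'.$$

The vector $V$ is independent of $Y$. The diagonal of its covariance $\Psi$ does not depend on the configuration. With $\Psi_0=\mathrm{diag}(1/2,\Gamma)$, the Frobenius norm satisfies

$$\|\Psi-\Psi_0\|_F\le C(\|w\|_2+\mu\sqrt s)\to0 .$$

Let $\tilde Y$ be the centered response and $G_l=\tilde Y^TV^l/\|\tilde Y\|_2$. Define $q_l>0$ so that $q_l\sqrt{(n-2)\Psi_{ll}}$ is the length of the component of the column $V^l$ orthogonal to $\mathbf 1$ and $Y$. By rotational invariance, $G\sim N(0,\Psi)$, the three objects $G,q,Y$ are independent, and $(n-2)q_l^2\sim\chi^2_{n-2}$. The sample correlation of $X^l$ with $Y$ is a fixed function of $(\varrho_l\|\tilde Y\|_2+G_l)/q_l$.

For group members put

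$$t_i=(\varrho_i\|\tilde Y\|_2+G_i)/q_i-\varrho_i\|\tilde Y\|_2 ,$$

and let $\Xi$ consist of $Y$, $q_0$, $G_0$ and the pure noise columns. This pair determines the marginal information.

Chi-square tail bounds give $\max_l|q_l-1|=O_p(\sqrt{\log s/n})$. Given $Y$, $q$ and the pure noises, the vector $(G_0,t)$ is Gaussian. Its mean has norm $O_p(\mu\sqrt{s\log s})=o_p(1)$. Its covariance differs from $\Psi_0$ by $o(1)+O_p(\sqrt{s\log s/n})=o_p(1)$ in Frobenius norm.

The eigenvalues of $\Psi_0$ lie in $[1/2,2]$. The formula for the Kullback–Leibler divergence between Gaussian laws and Pinsker's inequality now show that the conditional total variation distance to $N(0,\Psi_0)$ is $o_p(1)$. Taking expectations proves the lemma. □

### Proof of Theorem 2

Draw the groups independently. Each is null with probability $1/2$. Otherwise it is planted, with its hub and heavy parents placed uniformly at random. We bound the average probability of success.

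**Step I: An ideal experiment.** On the event of Lemma 1, induction over the steps shows that no pure noise is ever selected. Each step therefore retains at most $h$ of them, and the lemma applies throughout. With a common penalty, Lemma 1 and (12) give the following rule.

> Among $X^0$ and the group members, every checked variable is selected, with one exception. A checked hub is not selected when neither $X^0$ nor any of its parents is removed, and its checked parents have $\sum\alpha_i<1$.

At a cost of $o(1)$, we may let this rule answer every step and use the ideal law of Lemma 2. Condition on $\Xi$ and the procedure's own randomness. The procedure is now deterministic, and it faces $z$ independent copies of the following game in parallel.

The player sees the part of $t$ belonging to one group and asks $k$ questions. Each question specifies a partition of the group and whether $X^0$ is removed, and it is answered by the rule above. The player then guesses whether the group is planted. The event $\hat S=S$ yields $z$ correct guesses.

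**Step II: Many placements give the null answers.** Fix any $k$ questions in one group, and put $\vartheta=1+\eta$. Then $\vartheta\le\theta\le C_2\vartheta$, where $C_2=2K/\rho$. Choose $c$ so that $9cC_2\le1/\{8(d+1)\}$.

Call a question *sparse* if it checks at most $dM$ members. In any other question, a checked hub has at least $dM$ checked parents and is selected. The *pattern* of a member is the set of sparse questions that check it. If the hub and its heavy parents share a pattern, then $dMa>1$ shows that the hub is selected whenever it is checked. All $k$ answers then agree with those of a null group.

By (10), the sizes of the patterns sum to at most $k\min\{g,3g/\eta\}\le4kg/\vartheta$. So at least $g/2$ members have patterns of size at most $8k/\vartheta$. The number $N$ of subsets of $\{1,\dots,k\}$ of at most this size satisfies

$$N\le(2\vartheta)^{8k/\vartheta}\Big(1+\frac1{2\vartheta}\Big)^k\le\exp\Big\{\frac{9k\log(2\vartheta)}{\vartheta}\Big\}\le s^{1/\{8(d+1)\}}. \tag{17}$$

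Some pattern is therefore shared by at least $g/(2N)\ge2(d+1)$ members. A uniform placement puts the hub and all its heavy parents among these members with probability at least

$$\pi_0=(4N)^{-(d+1)}.$$

**Step III: The error in one group.** Fix a deterministic strategy. Let $P_0=N(0,I_g)$ be the null law of the observed vector $t$, and let $P_\sigma$ be its law under the placement $\sigma$. Denote their densities by $p_0$ and $p_\sigma$.

Let $E$ be the set of $t$ for which the strategy guesses "null" after receiving the null answers. Let $E_\sigma\subset E$ consist of those $t$ for which $\sigma$ gives the null answers to all questions in that run. Applying Step II for each $t$ shows that the average of $P_0(E_\sigma)$ over $\sigma$ is at least $\pi_0P_0(E)$.

A Gaussian integral, using the eigenvalues $1\pm\|\alpha\|_2$, gives

$$\int\frac{p_0^2}{p_\sigma}=\frac{1-\|\alpha\|_2^2}{\sqrt{1-4\|\alpha\|_2^2}}\le2 .$$

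By the Cauchy–Schwarz inequality, $P_\sigma(E_\sigma)\ge P_0(E_\sigma)^2/2$. By Jensen's inequality, the error probability is thus at least

$$\tfrac12\{1-P_0(E)\}+\tfrac14\pi_0^2P_0(E)^2\ \ge\ \pi_0^2/4. \tag{18}$$

**Step IV: Combining the groups.** We use a direct product argument of the kind developed for decision trees [3, 10]. Given $t$, the states of the groups are independent. Questions are functions of the past, and each answer only restricts the state of its own group. So after any number of steps the posterior is a product, and each factor depends only on the history of its own group.

Let $v_{\ell,i}$ be the largest probability of a correct guess in the one-group game, starting from the history of group $\ell$ after $i$ steps with $k-i$ questions left. Whatever question comes next, the conditional mean of $v_{\ell,i+1}$ is at most $v_{\ell,i}$. The $z$ answers are conditionally independent, so $\prod_\ell v_{\ell,i}$ is a supermartingale. By (18), all guesses are correct with probability at most

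$$E\prod_\ell v_{\ell,k}\le\prod_\ell Ev_{\ell,0}\le(1-\pi_0^2/4)^z .$$

Put $c'=4^{-(2d+3)}$. If $\theta\le s^{1/4}$, then $z\ge\sqrt s/C$, while (17) gives $\pi_0^2/4\ge c's^{-1/4}$. The bound tends to zero.

If $\theta>s^{1/4}$, then $k\le4c\theta$, so $8k/\vartheta\le32cC_2<1$ and $N=1$. The bound becomes $(1-c')^z\le1-c'$. It tends to zero when $\theta=o(\sqrt s)$, because then $z\to\infty$. Taking $c\le c'$ completes the proof. □

### Proof of Corollary 1

Condition (3) implies the scaling assumptions of Theorem 1. The second statement therefore follows from Theorems 1 and 2.

For the first, solve the Lasso restricted to $S$ with penalty $\lambda_n$. It has the correct signs by (9). The bounds (6) and (7) did not use $\theta\ge1$. With $Q=S$ they give, for every $j\notin S$,

$$|c_j|\le\{1-\gamma+o(1)\}\lambda_n+C\sqrt{s\log p/n}<\lambda_n ,$$

since $\lambda_n\ge C_0s\sqrt{\log p/n}$. The restricted solution is thus the unique Lasso solution. □

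### Proof of Theorem 3

Make every group except the first null, and draw the first as before. For a fixed weighted step, let $\Lambda_*$ be the sum of the penalties of the checked members of the first group. Call a checked member $j$ *exposed* if

$$a(\Lambda_*-\lambda_j)\le\lambda_j+a\lambda_n/4 .$$

Since every $\alpha_i\ge a$, Lemma 1 shows that a checked hub is selected unless it is exposed. An exposed member has $\lambda_j\ge a\Lambda_*/2$. Each step therefore exposes at most $2/a\le6g/\eta$ members.

As $\eta\ge\rho(\theta-1)/(2K)$, the choice $c=\rho/(24K)$ gives $k\le\eta/12$. For any fixed $k$ steps, a uniformly placed hub is then never exposed with probability at least $1/2$.

Consider the run of the procedure in which every answer is that of the all-null configuration. This run depends only on the marginal information and the procedure's randomness. On the event of Lemma 1, it coincides with the actual run if the first group is null. It also coincides with the actual run if that group is planted and its hub is never exposed in the null run.

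Apply Lemma 2, and condition on $\Xi$, the other groups' coordinates of $t$, and the procedure's randomness. Step III of the proof of Theorem 2 now applies with $\pi_0=1/2$, where $E_\sigma$ is the set of $t\in E$ for which the hub of $\sigma$ is never exposed. By (18), the average error probability is at least $1/16-o(1)$. □

## References

1. Bickel, P.J., Ritov, Y., Tsybakov, A.B.: Simultaneous analysis of Lasso and Dantzig selector. Ann. Stat. **37**, 1705–1732 (2009)
2. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland (2001)
3. Drucker, A.: Improved direct product theorems for randomized query complexity. Comput. Complex. **21**, 197–244 (2012)
4. Fan, J., Lv, J.: Sure independence screening for ultrahigh dimensional feature space. J. R. Stat. Soc. Ser. B **70**, 849–911 (2008)
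5. Feng, Y., Yu, M.: Regularization after marginal learning for ultra-high dimensional regression models. In: Ahmed, S.E. (ed.) Big and Complex Data Analysis. Springer (2017)
6. Javanmard, A., Montanari, A.: Model selection for high-dimensional regression under the generalized irrepresentability condition. arXiv:1305.0355 (2013)
7. Katona, G.: On separating systems of a finite set. J. Comb. Theory **1**, 174–194 (1966)
8. Meinshausen, N., Bühlmann, P.: Stability selection. J. R. Stat. Soc. Ser. B **72**, 417–473 (2010)
9. Meinshausen, N., Yu, B.: Lasso-type recovery of sparse representations for high-dimensional data. Ann. Stat. **37**, 246–270 (2009)
10. Nisan, N., Rudich, S., Saks, M.: Products and help bits in decision trees. SIAM J. Comput. **28**, 1035–1050 (1999)
11. Tibshirani, R.: Regression shrinkage and selection via the lasso. J. R. Stat. Soc. Ser. B **58**, 267–288 (1996)
12. van de Geer, S., Bühlmann, P., Zhou, S.: The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). Electron. J. Stat. **5**, 688–749 (2011)
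13. Wainwright, M.J.: Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans. Inf. Theory **55**, 2183–2202 (2009)
14. Weng, H., Feng, Y., Qiao, X.: Regularization after retention in ultrahigh dimensional linear regression models. arXiv:1311.5625 (2013)
15. Zhang, T.: Multi-stage convex relaxation for feature selection. Bernoulli **19**, 2277–2293 (2013)
16. Zhao, P., Yu, B.: On model selection consistency of Lasso. J. Mach. Learn. Res. **7**, 2541–2563 (2006)
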